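# The complexity of a descent step for nonsmooth monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many operator evaluations a deterministic method needs to decrease the regularized gap function of a monotone variational inequality by a given small fraction $t$. The operator is Hölder continuous with exponent $\nu$, the current point passes the usual descent test, and $\kappa$ is a condition number. In the worst case over all dimensions, the answer has order $1+\kappa t^{(3\nu-1)/(1+\nu)}$ if $\nu>1/3$. If $\nu\le1/3$ it has order $1+\kappa$, so the slightest decrease costs as much as a decrease by a fixed fraction.

We also find the rate of the Armijo-type method of Panicucci, Pappalardo and Passacantando with geometrically decreasing regularization. Let the domain have diameter $D$, and let the operator be monotone and Hölder within distance $D$ of it. For $\nu>1/3$, the worst-case number of steps to reach gap $\varepsilon$ has order $\varepsilon^{-\max\{2/\nu,\,2/(3\nu-1)\}}$, up to logarithms at $\nu=1/2$. For $\nu\le1/3$ the line search may never end.

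**Keywords.** Nonsmooth variational inequality, gap function, descent method, Hölder continuity, oracle complexity.

**AMS Subject classification.** 90C33, 90C60, 65K15.

## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a monotone map $F:X\to\mathbb R^n$, the variational inequality (VI) asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in X.\tag{1}$$

A classical approach to (1), surveyed in [7], is to minimize Fukushima's regularized gap function [8]

$$\varphi_\alpha(x)=\max_{y\in X}\Big[\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big],\qquad\alpha>0.\tag{2}$$

Let $y_\alpha(x)$ be the maximizer, let $d=y_\alpha(x)-x$, and fix $\eta\in(0,1)$. Following Zhu and Marcotte [23], one searches along $d$ when

$$\varphi_\alpha(x)-\frac\alpha2\|d\|^2>\eta\,\varphi_\alpha(x),\tag{3}$$

and reduces $\alpha$ otherwise. Building on [11, 23], Panicucci, Pappalardo and Passacantando [18] proved that this scheme converges when $F$ is locally Lipschitz and $X$ is bounded. They asked for its rate and for an extension to multivalued operators.

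A more basic question lies behind both. Descent methods rest on the expectation that a small improvement of a merit function is much cheaper than a large one. We determine when this is true.

Let $F$ be Hölder continuous with exponent $\nu\in(0,1]$ and constant $H$. At a point $x$ satisfying (3), define the condition number

$$\kappa=\alpha^{-1}H^{2/(1+\nu)}\varphi_\alpha(x)^{-(1-\nu)/(1+\nu)}.\tag{4}$$

Thus $\alpha\kappa$ is the effective Lipschitz constant of [17] at accuracy $\varphi_\alpha(x)$, up to a numerical factor.

Consider deterministic methods that know $X,x,F(x),\alpha,\nu,H,t$ and evaluate $F$ at adaptively chosen points of $X$. Let $N(\kappa,t)$ be the least number of evaluations which guarantees that one of these points, $x^+$, satisfies

$$\varphi_\alpha(x^+)<(1-t)\,\varphi_\alpha(x).\tag{5}$$

The guarantee must hold in all dimensions, for all problems with (3) and condition number at most $\kappa$. Our main result (Theorems 3.1 and 4.1) is that, for $0\le t\le\eta/2$,

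$$N(\kappa,t)\asymp\begin{cases}1+\kappa\,t^{(3\nu-1)/(1+\nu)}&\text{if }1/3<\nu\le1,\\[2pt]1+\kappa&\text{if }0<\nu\le1/3,\end{cases}\tag{6}$$

with constants depending only on $\nu$ and $\eta$.

Above $1/3$, two evaluations always produce some decrease, however large $\kappa$ is. At or below $1/3$, any decrease at all is as expensive as a decrease by the fraction $\eta/2$. Other merit functions meet the same barrier. For a continuous function of $(x,F(x))$ that controls the natural residual, no number of evaluations independent of $n$ and $H$ guarantees descent at $\nu=1/3$ (Theorem 4.2). This applies a fortiori to multivalued operators.

We then analyze the method of [18] itself, assuming for $\nu<1$ that $F$ is also monotone and Hölder around $X$, as in (A4) below. The method converges in the whole range $\nu>1/3$, and we find its exact complexity exponent (Theorems 3.2 and 4.3). Under the hypotheses of [18] this exponent is $2$. At $\nu=1/3$ the method can fail on a strongly monotone problem in the plane (Corollary 4.1).

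Earlier complexity results concern the cost of solving (1) to accuracy $\varepsilon$. For Hölder operators, extragradient methods reach dual gap $\varepsilon$ in $O(\varepsilon^{-2/(1+\nu)})$ steps [15, 21] and primal gap $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ steps [3]. For Lipschitz operators, anchored methods make the residual small at the optimal or nearly optimal cost, of order $\varepsilon^{-1}$ [5, 22]. The direction with $\alpha=0$, used with prescribed step sizes, is studied in [9, 10] for smooth or Lipschitz operators. To our knowledge, the dependence on $t$ in (6) and the rate of the method of [18] have not been determined before.

We use the Euclidean norm; the matrix norm allowed in [18] reduces to it by a change of variables. We write $\Pi_X$ for the projection onto $X$, $N_X$ for the normal cone, $s_+=\max\{s,0\}$ and $[s]=\min\{s_+,1\}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\nu$, $\eta$ and the parameters $\beta,\gamma,A$ of Section 3.2. The following assumptions will be used.

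(A1) *$X$ is a nonempty closed convex set.*

(A2) *For $x,y\in X$ we have $\langle F(x)-F(y),x-y\rangle\ge0$ and $\|F(x)-F(y)\|\le H\|x-y\|^\nu$.*

(A3) *$X$ has finite diameter $D>0$.*

(A4) *If $\nu<1$, then $F$ is defined, and the inequalities in (A2) hold, at all points within distance $D$ of $X$.*

## 2 Gap functions

Let $h_x(y)$ denote the bracket in (2). By strong concavity,

$$h_x(y)\le\varphi_\alpha(x)-\frac\alpha2\|y-y_\alpha(x)\|^2\qquad\forall\,y\in X.\tag{7}$$

Under (A3), the primal gap $g(x)=\max_{y\in X}\langle F(x),x-y\rangle$ satisfies

$$\min\Big\{\frac g2,\frac{g^2}{2\alpha D^2}\Big\}\le\varphi_\alpha\le g\le\varphi_\alpha+\frac{\alpha D^2}2\qquad\text{on }X.\tag{8}$$

The first inequality follows by restricting (2) to the segment from $x$ to a maximizer defining $g(x)$.

The next estimate is a finite-step counterpart of [18, Theorem 2.1]. It needs no generalized derivatives.

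**Theorem 2.1.** *Assume (A1). Let $x,y\in X$ and $\lambda\in(0,1]$, and set $v=y-x$, $x^+=x+\lambda v$ and $p=F(x^+)-F(x)$. For every $b\in F(x^+)+\alpha(1-\lambda)v+N_X(y)$,*

$$\varphi_\alpha(x^+)\le(1-\lambda)\varphi_\alpha(x)+\frac{\lambda\alpha}2\|d\|^2-(1-\lambda)\langle p,v\rangle+\frac{\|b\|^2-\alpha^2\|(1-\lambda)v-d\|^2}{2\alpha}.\tag{9}$$

**Proof.** Since $y-x^+=(1-\lambda)v$, every $w\in X$ satisfies

$$h_{x^+}(w)-h_{x^+}(y)\le-\langle b,w-y\rangle-\frac\alpha2\|w-y\|^2\le\frac{\|b\|^2}{2\alpha}.$$

Moreover,

$$h_{x^+}(y)=(1-\lambda)\Big(h_x(y)+\frac{\lambda\alpha}2\|v\|^2-\langle p,v\rangle\Big).$$

Now apply (7) and the identity

$$(1-\lambda)\big(\lambda\|v\|^2-\|v-d\|^2\big)=\lambda\|d\|^2-\|(1-\lambda)v-d\|^2.\qquad\square$$

Under (3), the first two terms on the right of (9) add up to less than $(1-\lambda\eta)\varphi_\alpha(x)$. For $y=y_\alpha(x)$ we may take $b=p-\lambda\alpha d$, because $-F(x)-\alpha d\in N_X(y)$. Thus (3) implies

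$$\varphi_\alpha(x+\lambda d)<(1-\lambda\eta)\varphi_\alpha(x)-\langle p,d\rangle+\frac{\|p\|^2}{2\alpha}.\tag{10}$$

**Remark 2.1.** Estimate (9) shows where $1/3$ comes from. Assume (A2) and (3), let $\lambda\le1/2$, and take

$$y=\Pi_X\Big(x-\frac{F(x+\lambda d)}{\alpha(1-\lambda)}\Big),\qquad b=F(x^+)-F(x+\lambda d).$$

With $s=\|y-y_\alpha(x)\|$, the last numerator in (9) is at most

$$H^2(\lambda s)^{2\nu}-\alpha^2s^2/8+\alpha^2\lambda^2\|d\|^2.$$

As $\lambda\to0$, its supremum over $s$ is $O(\lambda^{2\nu/(1-\nu)}+\lambda^2)$ for $\nu<1$ and $O(\lambda^2)$ for $\nu=1$. This is $o(\lambda)$ when $\nu>1/3$. Hence two evaluations, with a small $\lambda$ computed from the data, give descent.

In (10), Hölder continuity alone gives $\|p\|^2=o(\lambda)$ only for $\nu>1/2$. The line search works below $1/2$ because a monotone map that bends along a segment must also increase along it. The proof of this fact combines the transportation formula of [2] with an argument used for Lipschitz maps in [14].

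**Lemma 2.1.** *Assume (A1)–(A4) with $\nu<1$, and put $\zeta=\nu/(1+\nu)$. Let $x,x'\in X$, $\gamma\in(0,1)$ and $z=(1-\gamma)x+\gamma x'$. Then*

$$\|F(z)-(1-\gamma)F(x)-\gamma F(x')\|\le2H^{1-\zeta}\langle F(x')-F(x),x'-x\rangle^\zeta.$$

**Proof.** Let $u=(1-\gamma)F(x)+\gamma F(x')$ and $E=\langle F(x')-F(x),x'-x\rangle$. Combine the monotonicity inequalities for $(w,x)$ and $(w,x')$ with weights $1-\gamma$ and $\gamma$:

$$\langle F(w)-u,w-z\rangle+\gamma(1-\gamma)E\ge0.$$

If $e=F(z)-u\ne0$, take $w=z-re/\|e\|$ with $0<r\le D$. This gives $\|e\|\le Hr^\nu+E/r$. Choose $r=(E/H)^{1/(1+\nu)}\le\|x'-x\|$, or let $r\to0$ if $E=0$. $\square$

## 3 Descent methods

### 3.1 An optimal descent step

By (9), it suffices to solve a strongly monotone auxiliary VI with a residual $b$ that meets a relative error condition, as in [20]. Contracted subproblems of a similar kind appear in [6]. We solve ours by extragradient iterations [12, 15], with the increasing regularization developed for gradient minimization in [1, 4, 13].

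**Algorithm**

0. (Initialization) Let $x$ satisfy (3) and let $0<t\le\eta/2$. Set
$$\lambda=\frac{3t}{2\eta},\qquad\mu=\alpha(1-\lambda),\qquad\rho=\sqrt{\frac{t\varphi_\alpha(x)}\alpha},\qquad\delta=\frac{1-2^{-\nu/4}}{100},$$
$$\Phi(y)=F(x+\lambda(y-x))+\mu(y-x),\qquad Q=\max\Big\{1,\Big(\frac{H\lambda^\nu}{\mu(\delta\rho)^{1-\nu}}\Big)^{2/(1+\nu)}\Big\}.$$
Write $\mu_j=2^j\mu$, $Q_j=2^{-j\nu}Q$, $\delta_j=2^{-j\nu/4}\delta$ and $\ell_j=3\mu_jQ_j$. Set $z^0=\Pi_X(x+d/(1-\lambda))$ and $j=0$.

1. (Extragradient phase) Let $\Phi_0=\Phi$, and let $\Phi_j(y)=\Phi(y)+\mu_j(y-z^j)$ for $j\ge1$. Starting from $w^0=z^j$, perform $T_j=\lceil Q_j/\delta_j^2\rceil$ iterations
$$v^i=\Pi_X\big(w^i-\Phi_j(w^i)/\ell_j\big),\qquad w^{i+1}=\Pi_X\big(w^i-\Phi_j(v^i)/\ell_j\big).$$
Let $z^{j+1}$ be the average of the points $v^i$.

2. (Test) If $Q_j>2$, increase $j$ by one and go to step 1.

3. (Output) Set $y=\Pi_X\big(z^{j+1}-\Phi(z^{j+1})/(3\mu_j)\big)$ and $x^+=x+\lambda(y-x)$.

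**Theorem 3.1.** (Cost of a step) *Assume (A1), (A2) and (3), and let $0<t\le\eta/2$. The algorithm returns a point satisfying (5) after at most $C(1+\kappa t^{(3\nu-1)/(1+\nu)})$ evaluations of $F$ and projections.*

**Proof.** Let $J$ be the last value of $j$. Then $Q_j\ge1$ for $j\le J$, and $Q_J\le2$. Hence

$$\sum_jT_j\le2Q\delta^{-2}\sum_j2^{-j\nu/2}\le CQ.$$

Since $\mu\ge\alpha/4$, definition (4) gives $Q\le1+C\kappa t^{(3\nu-1)/(1+\nu)}$. It remains to prove (5).

*One phase.* Put $r_j=2^{-j}\delta\rho/\sqrt Q$. The choice of $Q$ gives $H\lambda^\nu r_j^{\nu-1}\le\mu_jQ_j$. Therefore

$$\|\Phi(v)-\Phi(w)\|\le(\mu_jQ_j+\mu)\max\{\|v-w\|,r_j\},\tag{11}$$

and the same bound holds for $\Phi_j$ with the constant $\ell_j$. The map $\Phi_j$ is continuous and $\mu_j$-strongly monotone, so its VI on $X$ has a solution $p^j$. The two projection inequalities of an iteration, followed by Young's inequality, give

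$$\begin{aligned}\mu_j\|v^i-p^j\|^2\le\langle\Phi_j(v^i),v^i-p^j\rangle\le{}&\frac{\ell_j}2\big(\|w^i-p^j\|^2-\|w^{i+1}-p^j\|^2\big)\\&+\frac{\|\Phi_j(v^i)-\Phi_j(w^i)\|^2}{2\ell_j}-\frac{\ell_j}2\|v^i-w^i\|^2.\end{aligned}$$

The second line is at most $\ell_jr_j^2/2$. Averaging over $i$, we obtain

$$\|z^{j+1}-p^j\|^2\le\frac{3Q_j}2\Big(\frac{\|z^j-p^j\|^2}{T_j}+r_j^2\Big).\tag{12}$$

*All phases.* Let $\sigma=\max\{\|z^0-p^0\|,\rho\}$. Set $b^0=0$ and $b^j=\mu_j(z^j-p^j)$ for $j\ge1$, so that $b^j\in\Phi(p^j)+N_X(p^j)$. We show by induction that

$$\|b^j\|\le4\mu\sigma\sum_{i<j}\delta_i\le\frac{\mu\sigma}{25},\qquad\|z^{j+1}-p^j\|\le2\delta_j2^{-j}\sigma.\tag{13}$$

For $j\ge1$ the first estimate implies $\|z^j-p^j\|\le2^{-j}\sigma$, and this also holds for $j=0$. Since $Q_jr_j^2\le\delta_j^24^{-j}\sigma^2$, the second estimate follows from (12).

For $j<J$, put $e=\mu_{j+1}(z^{j+1}-p^j)$. Monotonicity of $\Phi+N_X$ yields $\langle b^{j+1}-b^j,b^{j+1}-e\rangle\le0$. Thus $b^{j+1}$ lies in the ball whose diameter joins $b^j$ and $e$, and

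$$\|b^{j+1}\|\le\|b^j\|+\|e\|\le\|b^j\|+4\delta_j\mu\sigma.$$

This completes the induction.

*The output.* Write $z=z^{J+1}$, $\ell=3\mu_J$ and $E=2^{-J}\sigma/50$. The numbers $\|z-p^J\|$, $r_J$ and $\|b^J\|/\ell$ are at most $E$, and the constant in (11) for $j=J$ is at most $\ell$. Since

$$p^J=\Pi_X\big(p^J-(\Phi(p^J)-b^J)/\ell\big),$$

we get $\|y-p^J\|\le3E$ and hence $\|y-z\|\le4E$. The vector

$$b=\Phi(y)-\Phi(z)+\ell(z-y)\in\Phi(y)+N_X(y)$$

therefore has norm at most $8\ell E\le\mu\sigma/2$.

Strong monotonicity now gives $\|y-p^0\|\le\sigma/2$. So either $\sigma=\rho$ or $\|y-z^0\|\ge\sigma/2$. In both cases

$$\|b\|^2\le\mu^2\|y-z^0\|^2+\mu^2\rho^2\le\alpha^2\|(1-\lambda)(y-x)-d\|^2+\alpha^2\rho^2,$$

where the last step uses nonexpansiveness of $\Pi_X$. By (9), (3) and monotonicity,

$$\varphi_\alpha(x^+)<(1-\lambda\eta)\varphi_\alpha(x)+\alpha\rho^2/2=(1-t)\varphi_\alpha(x).\qquad\square$$

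This proves the upper bound in (6). For $\nu\le1/3$, run the algorithm with $t=\eta/2$, whatever decrease is requested. For $\nu>1/3$ and $t=0$, use Remark 2.1.

### 3.2 The Armijo-type method

The method of [18] has parameters $\gamma\in(0,1)$ and $\beta\in(0,\eta)$, and proceeds in stages from a point $x^0\in X$. Stage $k\ge1$ uses $\alpha=\alpha_k$. As long as (3) holds, it replaces $x$ by $x+\tau d$, where $\tau$ is the first of $1,\gamma,\gamma^2,\dots$ such that

$$\varphi_\alpha(x+\tau d)\le(1-\beta\tau)\varphi_\alpha(x).$$

When (3) fails, the method stops if $x$ solves (1) and starts the next stage otherwise. We take $\alpha_{k+1}=\alpha_k/A$ with $A>1$, the type of sequence favored by the experiments in [18]. For $\nu>1/3$ put

$$q=\max\Big\{\frac2\nu,\frac2{3\nu-1}\Big\}.$$

**Theorem 3.2.** (Rate of convergence) *Assume (A1)–(A4), $\nu>1/3$ and $\alpha_1D^2\ge g(x^0)$. Then every line search is finite, and either the method stops at a solution or $g$ tends to zero along its iterates. For $0<\varepsilon<g(x^0)$, it reaches a point with $g\le\varepsilon$ after at most*

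$$C\big(\Lambda^q+\log^2(2\alpha_1D^2/\varepsilon)\big),\qquad\Lambda=HD^{1+\nu}/\varepsilon,$$

*line searches. If $\nu=1/2$, the term $\Lambda^q$ is to be multiplied by $\log^6(2+\Lambda)$.*

**Proof.** Let $x$ satisfy (3) and put $h=\kappa^{(1+\nu)/2}$. We first show that the accepted step satisfies

$$1/\tau\le C(1+h^q),\tag{14}$$

with $h^q\log^6(2+h)$ in place of $h^q$ when $\nu=1/2$.

Let $R=(\varphi_\alpha(x)/\alpha)^{1/2}$. Replacing $X$ by $X/R$ and $F$ by $F(R\,\cdot)/(\alpha R)$, we may assume $\alpha=\varphi_\alpha(x)=1$ and $H=h$. Then $\|d\|^2\le2$. Enlarging $h$, we may also assume $h\ge1$.

Suppose the steps $\tau_i=\gamma^i$, $0\le i\le m$, are all rejected. It suffices to bound $1/\tau_m$. Put $p^i=F(x+\tau_id)-F(x)$ and $V_i=\|p^i\|/\tau_i$. By (10) and (A2),

$$\tau_iV_i^2\ge2(\eta-\beta),\qquad0\le\langle p^i,d\rangle\le\tau_i^2V_i^2,\qquad V_i\le2h\tau_i^{\nu-1}.\tag{15}$$

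If $\nu=1$, this already gives $1/\tau_m\le Ch^2$. If $\nu<1$, Lemma 2.1 and (15) give

$$V_{i+1}\le V_i+Ch^{1-\zeta}\tau_i^{3\zeta-1}V_i^{2\zeta}.$$

By concavity of $V\mapsto V^{1-2\zeta}$,

$$V_{i+1}^{1-2\zeta}\le V_i^{1-2\zeta}+Ch^{1-\zeta}\tau_i^{3\zeta-1}.$$

Let $l$ be the first index with $\gamma^l\le h^{-1/\nu}$. If $m<l$, then $1/\tau_m\le h^{1/\nu}\le h^q$. Otherwise $\tau_l\asymp h^{-1/\nu}$, and (15) gives $V_l^{1-2\zeta}\le Ch^{1-\zeta}\tau_l^{3\zeta-1}$. Sum the recursion from $l$, raise to the power $1+\nu$, and use $V_m\ge c\tau_m^{-1/2}$:

$$\tau_m^{-(1-\nu)/2}\le Ch\Big(\sum_{i=l}^m\tau_i^{(2\nu-1)/(1+\nu)}\Big)^{1+\nu}.$$

*Case 1: $\nu>1/2$.* The right side is at most $Ch\tau_l^{2\nu-1}\le Ch^{(1-\nu)/\nu}$. Hence $1/\tau_m\le Ch^{2/\nu}$.

*Case 2: $1/3<\nu<1/2$.* The right side is at most $Ch\tau_m^{2\nu-1}$. Hence $1/\tau_m\le Ch^{2/(3\nu-1)}$.

*Case 3: $\nu=1/2$.* We get $\gamma^{-m}\le Ch^4(m+1)^6$. Hence $m\le C\log(2h)$ and $1/\tau_m\le Ch^4\log^6(2h)$.

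This proves (14), and we return to the original scale to count the steps. When (3) fails, (8) gives $g\le\alpha D^2/(1-\eta)$. Thus stage $k$ starts with

$$\varphi_{\alpha_k}\le g\le u_k\varepsilon,\qquad u_k=\frac{A\alpha_kD^2}{(1-\eta)\varepsilon}.$$

Only stages with $u_k>1$ need to be counted. While $g>\varepsilon$, (8) gives $\varphi_{\alpha_k}\ge\varepsilon/(2u_k)$, and so $h\le C\Lambda u_k^{-\nu}$. By (14), stage $k$ contains at most

$$C(1+\Lambda^qu_k^{-\nu q})\log(2u_k)$$

such steps, with the additional logarithmic factor if $\nu=1/2$. Summing over the geometric sequence $u_k$ proves the bound.

Finally, $g\le C\alpha_kD^2$ throughout stage $k$, so $g\to0$ if there are infinitely many stages. If one stage is infinite, then $\varphi_{\alpha_k}\to0$, since otherwise (14) would bound the steps from below. Then $g\to0$ by (8). $\square$

**Remark 3.1.** Replace the line search by the algorithm of Section 3.1 with $t=\eta/2$. Each step then costs $C(1+h^{2/(1+\nu)})$ evaluations. The same count gives a convergent descent method for every $\nu>0$, under (A1)–(A3) only. Its number of evaluations obeys the bound of Theorem 3.2 with $2/(1+\nu)$ in place of $q$.

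## 4 Lower bounds

Our examples superpose maps of amplitude $\tau^{1/2}$ that vary over distances $\tau^{3/2}$. For $\tau_j=\gamma^j$ and $s\ge0$ we will use the estimate

$$\sum_{j=0}^J\tau_j^{1/2}\min\{1,s\tau_j^{-3/2}\}\le C_\gamma\min\{1,s^{1/3},s/\tau_J\}\le C_\gamma\,\tau_J^{-(3\nu-1)_+/2}s^\nu.\tag{16}$$

The first inequality follows by summing geometric series, splitting at $\tau_j=s^{2/3}$ for the middle term. The second follows by taking a weighted geometric mean. For $\nu\le1/3$ we allow $J=\infty$, with $\tau_\infty=0$ and $0^0=1$.

### 4.1 Arbitrary deterministic methods

For $v\in\mathbb R^m$, let $\bar v=(\max_iv_i-1)_+$ and define

$$S_0=0,\qquad S_i=\max\{0,v_1-\bar v,\dots,v_i-\bar v\},\qquad T(v)_i=S_i-S_{i-1}.$$

Then $T(v)\ge0$, and its coordinates add up to $s(v)=[\max_iv_i]$. In particular $\|T(v)\|\le1$.

We have $v_i-S_i\le\bar v$, with equality when $T(v)_i>0$, and $\bar v(1-s(v))=0$. Hence

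$$\sum_i(v_i-S_i)(w_i-T(v)_i)\le0\qquad\text{whenever }w\ge0,\ \sum_iw_i\le1.$$

Take $w=T(v')$, exchange $v$ and $v'$, and add. Since $\sum_i\sum_{k\le i}w_iw_k=\frac12\|w\|^2+\frac12(\sum_iw_i)^2$ for every $w$, we obtain

$$\langle T(v)-T(v'),v-v'\rangle\ge\tfrac12\|T(v)-T(v')\|^2+\tfrac12\big(s(v)-s(v')\big)^2.\tag{17}$$

**Example 4.1.** Fix $K>0$ and an $n\times m$ matrix $E$ with orthonormal columns $e_1,\dots,e_m$. Put

$$\tau_j=2^{-j},\qquad a_j=\sqrt{2Km\tau_j},\qquad b_j=\frac{\tau_j^2}{4a_j},\qquad\xi_j(x)=\Big[\frac{2\|x\|}{\tau_j}-1\Big].$$

With $\mathbf 1=(1,\dots,1)$, define

$$P(x)=E\sum_{j=0}^Ja_j\,T\Big(\frac{E^Tx}{b_j}+\xi_j(x)\mathbf 1\Big).$$

**Lemma 4.1.** *The map $P$ has the following properties.*

(a) *$P(0)=0$ and $\|P\|\le5\sqrt{Km}$. The map $x+P(x)$ is $\frac12$-strongly monotone on $\mathbb R^n$.*

(b) *$P$ is $\nu$-Hölder with constant $C_Km^{(1+\nu)/2}\tau_J^{-(3\nu-1)_+/2}$, where $C_K$ depends only on $K$.*

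(c) *If $\langle e_m,x\rangle=0$ and $\tau_J\le\|x\|\le1$, then $\|P(x)\|^2\ge K\|x\|$.*

(d) *If $\langle e_i,x\rangle=0$ for all $i\ge l$, then $P(x)$ is determined by $x$ and $e_1,\dots,e_l$.*

**Proof.** The first two claims of (a) follow from $T(0)=0$ and $\|T\|\le1$. Let $\Delta$ denote differences between two points, and let $T_j$ and $s_j$ be the values of $T$ and $s$ in the $j$-th term. By (17),

$$\tfrac12\|\Delta T_j\|^2+\tfrac12(\Delta s_j)^2\le\langle E\,\Delta T_j,\Delta x\rangle/b_j+\Delta\xi_j\,\Delta s_j.\tag{18}$$

Thus $\langle E\,\Delta T_j,\Delta x\rangle\ge-b_j(\Delta\xi_j)^2/2$. The functions $\xi_j$ vary on intervals of $\|x\|$ with disjoint interiors, so $\sum_j\tau_j|\Delta\xi_j|/2\le\|\Delta x\|$. Consequently

$$\langle\Delta P,\Delta x\rangle\ge-\frac12\sum_j\Big(\frac{\tau_j\Delta\xi_j}2\Big)^2\ge-\frac12\|\Delta x\|^2,$$

which proves (a).

By (18) and the Cauchy–Schwarz inequality,

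$$\|\Delta T_j\|\le2\big(\|\Delta x\|/b_j+|\Delta\xi_j|\big)\le C_K\sqrt m\,\tau_j^{-3/2}\|\Delta x\|.$$

Also $\|\Delta T_j\|\le2$. Now (b) follows from (16) with $s=\sqrt m\,\|\Delta x\|$.

For (c), let $x\ne0$ and choose $j\le J$ with $\tau_j\le\|x\|\le2\tau_j$. The last coordinate of the argument of $T$ in this term equals $1$, so $s_j=1$. All terms have nonnegative coordinates, so the coordinates of $E^TP(x)$ add up to at least $a_j$. Hence $\|P(x)\|^2\ge a_j^2/m\ge K\|x\|$.

In (d), coordinates $l,\dots,m$ of the $j$-th argument all equal $\xi_j(x)$. So the coordinates of $T_j$ after the $l$-th vanish, and the others do not depend on $e_{l+1},\dots,e_m$. $\square$

Property (d) allows the usual resisting-oracle argument [16]. Let $n\ge2m+1$ and $u\in\mathbb R^n$, and let a deterministic method query $P$ at $x^1,\dots,x^m$. After the $l$-th query, choose $e_l$ orthogonal to $u$, $x^1,\dots,x^l$ and $e_1,\dots,e_{l-1}$. By (d), this determines an answer consistent with all later choices. We obtain a single map $P$ such that

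$$\|u+\mu P(x^l)\|^2\ge\|u\|^2+\mu^2K\|x^l\|\qquad\text{if }\tau_J\le\|x^l\|\le1,\tag{19}$$

for all $l\le m$ and $\mu>0$. All values of $P$ are orthogonal to $u$.

**Theorem 4.1.** (Lower bound) *For $0<\nu\le1$ and $0\le t\le\eta/2$,*

$$N(\kappa,t)\ge c\big(1+\kappa\,t^{(3\nu-1)_+/(1+\nu)}\big).$$

**Proof.** At least one evaluation is needed, so we may exclude the case $\nu>1/3$, $t=0$. Let $X$ be the unit ball of $\mathbb R^{2m+1}$, let $\alpha=1$ and $x=0$, and set

$$F(y)=u+y+P(y),\qquad\|u\|=U=\frac12+\frac1{1-\eta},\qquad K=15U^2.$$

Take $J=\infty$ if $\nu\le1/3$. Otherwise choose $J$ with $t/10<\tau_J\le t/5$.

Here $\|d\|=1$ and $\varphi_1(0)=U-\frac12=1/(1-\eta)$, so (3) holds. By Lemma 4.1, $F$ is strongly monotone. It has a Hölder constant on $X$, independent of $E$, for which the condition number is at most

$$C\,m\,t^{-(3\nu-1)_+/(1+\nu)}.\tag{20}$$

Let $y\in X$ and $r=\|y\|$. Test (2) at $y$ with a unit vector opposite to $F(y)$. Since $\langle F(y),y\rangle\ge-Ur$ and $U\ge3/2$,

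$$\varphi_1(y)\ge\langle F(y),y\rangle+\|F(y)\|-\frac{(1+r)^2}2\ge\|u+P(y)\|-\frac12-3Ur.\tag{21}$$

Now let $y$ be one of $m$ queries, with $P$ chosen as in (19). If $r\ge\tau_J$, then

$$\|u+P(y)\|\ge U\sqrt{1+15r}\ge U(1+3r),$$

and so $\varphi_1(y)\ge\varphi_1(0)$. If $r<\tau_J$, then (21) and $U\le\frac32\varphi_1(0)$ give

$$\varphi_1(y)\ge(1-5\tau_J)\varphi_1(0)\ge(1-t)\varphi_1(0).$$

No query satisfies (5). Thus $N(\kappa,t)>m$ whenever (20) is at most $\kappa$. $\square$

**Corollary 4.1.** *There is a strongly monotone map on $\mathbb R^2$, which is $1/3$-Hölder on bounded sets, with the following property. On the unit disc, $x=0$ satisfies (3) with $\alpha=1$, but $\varphi_1(\tau d)\ge\varphi_1(0)$ for all $\tau\in[0,1]$. In particular, the Armijo search does not end.*

**Proof.** Use the preceding map with $n=2$, $m=1$, $J=\infty$ and $e_1\perp u$. Since $d=-u/U$, Lemma 4.1(c) and (21) apply at every point $\tau d$. $\square$

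We now turn to other merit functions. Call $\psi:X\times\mathbb R^n\to[0,\infty)$ *admissible* if it is continuous, $\psi(x,0)=0$ for all $x\in X$, and

$$\inf\{\psi(x,u):\ \|x-\Pi_X(x-u)\|\ge s\}>0\qquad\forall\,s>0.$$

The primal gap, the regularized gap, the D-gap function [7, 19] and the natural residual all have the form $\psi(x,F(x))$ with $\psi$ admissible.

**Theorem 4.2.** *Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior, let $\psi$ be admissible, and let $n\ge2m+1$. There are $x^0\in\operatorname{int}X$, $u^0\ne0$ and $H>0$ with the following property. For every deterministic method there is a strongly monotone map $F$, which is $1/3$-Hölder on $X$ with constant $H$ and has $F(x^0)=u^0$, such that*

$$\psi(x,F(x))\ge\psi(x^0,u^0)$$

*at each of the first $m$ queries $x\in X$.*

**Proof.** Let $X$ contain a ball with center $\bar x$ and radius $2r$. Let $B$ be the concentric closed ball of radius $r$, and put

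$$Z=\Big\{(x,u)\in X\times\mathbb R^n:\ \max_{y\in X}\langle u,x-y\rangle\ge\frac{r^2}{32D}(1+\|u\|)\Big\}.$$

The set $Z$ contains all pairs with $x\in B$ and $\|u\|\ge1$. The projection inequality gives

$$\max_{y\in X}\langle u,x-y\rangle\le(\|u\|+D)\,\|x-\Pi_X(x-u)\|.$$

Hence $\psi\ge\psi_0$ on $Z$ for some $\psi_0>0$.

Choose $\bar u$ with $0<\|\bar u\|<1$ and $\psi(\bar x,\bar u)<\psi_0/2$, and let $\chi(s)=\psi_0s/(s+\|\bar u\|)$. Let $(x^0,u^0)$ minimize

$$\psi(x,u)+\frac{2\psi_0}r\|x-\bar x\|-\chi(\|u\|)\qquad\text{over }x\in B,\ \|u\|\le1.$$

The minimum is negative. Therefore $u^0\ne0$, $\psi(x^0,u^0)<\psi_0$ and $\|x^0-\bar x\|<r/2$.

For a large $\mu$, independent of the method, take $J=\infty$, $K=20/\mu$ and

$$F(x)=u^0+\mu(w+P(w)),\qquad w=(x-x^0)/D,$$

with $P$ chosen as in (19). For large $\mu$ we have $\|P\|\le1$. Consider a query $x$.

*Case 1: $x\notin B$.* Then $\|F(x)\|\le1+2\mu$ and, by Lemma 4.1(a), $\langle F(x),x-x^0\rangle\ge\mu r^2/(8D)-D$. For large $\mu$ this gives $(x,F(x))\in Z$, so $\psi(x,F(x))\ge\psi_0$.

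*Case 2: $x\in B$ and $\|F(x)\|\ge1$.* Again $(x,F(x))\in Z$.

*Case 3: $x\in B$ and $\|F(x)\|<1$.* Strong monotonicity gives $\mu\|w\|\le4$. By (19),

$$\|F(x)\|\ge\sqrt{\|u^0\|^2+20\mu\|w\|}-\mu\|w\|\ge\|u^0\|+\mu\|w\|.$$

The choice of $(x^0,u^0)$ and the concavity of $\chi$ now yield

$$\psi(x,F(x))-\psi(x^0,u^0)\ge\big(\mu\chi'(1)-2\psi_0D/r\big)\|w\|,$$

which is nonnegative for large $\mu$. $\square$

### 4.2 Sharpness for the Armijo-type method

**Example 4.2.** Identify $\mathbb R^2$ with $\mathbb C$. For $|\omega|=1$ with $\operatorname{Re}\omega\ge0$, define $f_\omega(z)=(a(r)+\mathrm i\,b(r))z$, where $r=|z|$ and

$$r\,a(r)=\operatorname{Re}\omega\,\min\{r,1\}+2\min\{(r-1)_+,3\},\qquad b(r)=\operatorname{Im}\omega\,[2-r/2].$$

This map is Lipschitz with an absolute constant and equals $\omega z$ on the unit disc. It satisfies $\min\{|z|,1\}\le|f_\omega(z)|\le9$.

In radial and tangential coordinates $(v_1,v_2)$, its Jacobian has the quadratic form

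$$(ra)'v_1^2+av_2^2+rb'v_1v_2.$$

The mixed term occurs only for $2<r<4$, where $(ra)'=2$, $a\ge1$ and $|rb'|\le2$. So the form is nonnegative almost everywhere, and $f_\omega$ is monotone.

**Theorem 4.3.** *Let $1/3<\nu\le1$ and $\alpha_1=\varepsilon=1$. For arbitrarily large $\Lambda$ there are problems satisfying the hypotheses of Theorem 3.2 on which the method needs at least $c\Lambda^q$ line searches to reach $g\le\varepsilon$. Their dimension is $3$ if $\nu\ge1/2$ and $O(\log\Lambda)$ otherwise.*

**Proof.** Put

$$\Gamma=\frac1{1-\gamma},\qquad U=2+\frac{1+\Gamma}{1-\eta},\qquad M=\sqrt{2U+1}.$$

Choose an integer $J\ge0$ and a number $W\ge2U\Gamma$ such that $2U\Gamma/W^2$ is an integer power of $\gamma$. We will force the step

$$\tau_*=2U\Gamma\gamma^J/W^2.$$

For $0\le j\le J$ let $a_j=\gamma^{j/2}$, and choose $w_j\in\mathbb C$ with $|w_j|=W\gamma^{-j}$ and $\operatorname{Re}w_j=\tau_*|w_j|^2/2$. This is possible because $\tau_*|w_j|\le1$. Then

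$$|1-\tau w_j|^2=1+|w_j|^2\tau(\tau-\tau_*).\tag{22}$$

Let $X=[0,1]\times B$, where $B\subset\mathbb C^{J+1}$ is the ball of radius $11M\sqrt\Gamma$ about the origin. Define

$$F(s,z)=\big(U,F_0(z_0),\dots,F_J(z_J)\big),\qquad F_j(z_j)=Ma_j\,f_{w_j/|w_j|}\Big(\frac{|w_j|z_j}{Ma_j}\Big).$$

This map is monotone on the whole space. By (16), it is $\nu$-Hölder with

$$H=CW^\nu\gamma^{-J(3\nu-1)/2}.$$

Start from $s=1$ and $z_j=a_j/w_j$. The diameter $D$ is a constant, and $g(x^0)\le U+\sqrt\Gamma D\le D^2$.

Suppose the current point has $s\ge1/2$ and $|w_jz_j|=a_j$ for all $j$. At points with $|z_j|\le2a_j$ for all $j$, the projection onto $B$ in the definition of $y_1$ is inactive, and

$$\varphi_1(s,z)=Us-\frac{s^2}2+\frac12\sum_j|F_j(z_j)|^2.\tag{23}$$

The trial points have coordinates $(1-\tau)s$ and $(1-\tau w_j)z_j$, so (23) applies to all of them. At the current point $g\ge\varphi_1\ge(U-1)/2>1$ and $\|d\|^2\le1+\Gamma$. Thus (3) holds.

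Let $\tau=\gamma^i>\tau_*$. By (22), no term of the sum in (23) decreases. Since $\tau-\tau_*\ge\tau/\Gamma$, the term with $j=\min\{i,J\}$ increases by at least

$$\frac{a_j^2}2\min\Big\{\frac{|w_j|^2\tau^2}\Gamma,\,2U\Big\}\ge U\tau.$$

The part $Us-s^2/2$ decreases by at most $U\tau$. Hence $\tau$ is rejected.

For $\tau=\tau_*$ all moduli $|z_j|$ are preserved, and $\varphi_1$ decreases by at least

$$\tau_*(Us-s^2)=\tau_*\big(\varphi_1-\|d\|^2/2\big)>\tau_*\beta\varphi_1.$$

Hence $\tau_*$ is accepted.

This repeats until $s<1/2$, which takes at least $1/(2\tau_*)=cW^2\gamma^{-J}$ steps. For $\nu\ge1/2$, take $J=0$ and let $W\to\infty$. For $\nu<1/2$, fix $W$ and let $J\to\infty$. In both cases the number of steps is at least $c\Lambda^q$. $\square$

## 5 Conclusions

Formula (6) gives the deterministic, dimension-free cost of decreasing the regularized gap function by a fraction $t\le\eta/2$ at a point satisfying (3). Small decreases are cheaper than large ones exactly when the Hölder exponent exceeds $1/3$.

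Under (A1)–(A4), the method of [18] converges throughout this range without knowing $\nu$ or $H$, and its complexity exponent is $\max\{2/\nu,2/(3\nu-1)\}$. It does not extend to all continuous monotone maps. For those maps, and hence for multivalued ones, no deterministic method can guarantee descent of an admissible merit function with a fixed number of evaluations in all dimensions.

We have not treated randomized methods or the cost of a step in fixed dimension. The exact logarithmic factor for the Armijo rule at $\nu=1/2$ also remains open.
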